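# The long-run statistics of learning and the extent of chaos in games with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the infinite-time behavior of discrete-time experience-weighted attraction learning in a typical game with a large number $p$ of players. The payoffs are Gaussian, drawn once and then fixed. In competitive games we prove that *every* trajectory on which the players choose their most attractive actions has the statistics of independent players responding to white noise, although the dynamics is deterministic. With arbitrarily weak observation noise we then compute the top Lyapunov exponent. It is positive when the intensity of choice lies between $b_-p/\log p$ and $b_+p\log^2p$, for explicit constants $b_\pm$, and negative on either side. Inside this window we derive a recursion for the volatility of payoffs and show that the volatility is clustered. Persistent randomness is therefore typical of these games, while chaos occupies a narrow range of parameters.

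## I. Introduction

When many individuals adapt to one another, it is customary to summarize the outcome by an equilibrium. If learning does not converge, this summary is lost, and two questions arise. What statistical law takes the place of the equilibrium? And is the motion chaotic, in the sense that small differences grow exponentially?

Random games make these questions precise for typical payoffs. Opper and Diederich located a loss of stability in random replicator systems [1]. Sato, Akiyama and Farmer observed chaotic learning in a small game [2]. Galla and Farmer [3] studied experience-weighted attraction (EWA) learning [4] in large two-player games. Sanders, Galla and Farmer [5] extended this to $p$ players and found that the stable region shrinks as $p$ grows. Supported by simulations with up to five players, they proposed that chaos and clustered volatility are generic when there are many players. Similar calculations have since been made for games with pairwise interactions [6–8]. These works use non-rigorous mean-field theory, and they explore the unstable phase mainly by simulation.

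Rigorous work on random games with many players has largely concerned pure equilibria and whether simple dynamics find them [9–12]. Chaos has been proved for special classes of games and for constructed examples [13, 14]. The classical justifications of mean-field dynamics [15, 16] fix a time horizon before letting the system grow. They do not describe the long run, in which a trajectory meets the same payoffs again and again.

In this paper we answer both questions for the EWA map of Ref. [5], letting time tend to infinity *before* the number of players. Theorem 1 identifies the long-run law of all best-reply trajectories, exact or approximate, in a competitive game. Theorem 3 gives the Lyapunov exponent under weak noise, with sharp constants at both edges of the chaotic region. Theorem 5 establishes volatility clustering. The normalization of Ref. [5] lies far beyond the upper edge, so that learning there is permanently irregular without being chaotic. We keep the memory and the number of actions fixed. The continuous-time limit analyzed in Ref. [5] is a different limit, which we do not treat.

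Several ideas have precedents. Treating fixed disorder as if it were redrawn at every step is the annealed approximation of Derrida and Pomeau [17]. Irregular motion with negative Lyapunov exponents is known as stable chaos [18]. Turning a first-moment bound into an entropy inequality, and then classifying the limits that obey it, follows the approach of Backhausz and Szegedy to random graphs [19]. Weak noise was used to make Lyapunov exponents tractable by Blumenthal, Xue and Young [20].

The paper is organized as follows. Section II defines the model and Sec. III states the main results. Section IV proves the long-run law, and Sec. V computes the Lyapunov exponent. Section VI treats volatility and Sec. VII concludes. The Appendix contains four supporting proofs.

## II. Model

### A. The learning rule

Each of $p$ players has $N\ge2$ actions. At the profile $s=(s^1,\dots,s^p)$, player $\mu$ receives $\Pi^\mu(s)$. Against mixed strategies $x$, her action $i$ has expected payoff
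$$U^\mu_i(x)=\sum_{s:\,s^\mu=i}\Pi^\mu(s)\prod_{\nu\ne\mu}x^\nu_{s^\nu}.$$
We identify profiles with pure strategies, so $U(s)\in\mathbb R^{Np}$ is also defined. The attractions $Q(t)\in\mathbb R^{Np}$ evolve by
$$x^\mu_i(t)=\frac{e^{\beta Q^\mu_i(t)}}{\sum_je^{\beta Q^\mu_j(t)}},\qquad Q(t+1)=aQ(t)+U(x(t))+\varepsilon\zeta(t+1).\tag{1}$$
Here $a=1-\alpha$, where $\alpha\in(0,1)$ is the rate of memory loss, and $\beta$ is the intensity of choice. The $\zeta(t)$ are independent standard Gaussian vectors, representing errors of observation. For $\varepsilon=0$ this is the map of Ref. [5].

We also consider two rules with the update $Q(t+1)=aQ(t)+U(s(t))$. In *discounted fictitious play*, which is the case $\beta=\infty$, each $s^\mu(t)$ maximizes $Q^\mu(t)$. In *sampled EWA*, $s^\mu(t)$ is drawn from $x^\mu(t)$, as in Ref. [4].

### B. Typical games with $p$ players

The payoffs are centered Gaussian variables, independent at different profiles, with
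$$\mathbb E\,\Pi^\mu(s)^2=1,\qquad \mathbb E\,\Pi^\mu(s)\Pi^\nu(s)=\frac{\Gamma}{p-1}\quad(\mu\ne\nu).\tag{2}$$
The game is *competitive* if $\Gamma<0$ and zero-sum if $\Gamma=-1$. This is the ensemble of Ref. [5], rescaled to unit variance. A fixed intensity of choice $\beta_0$ there corresponds to
$$\beta=\beta_0N^{(p-1)/2}.\tag{3}$$

Throughout, $N$, $\alpha$ and $\Gamma\ge-1$ are fixed, and "with high probability" refers to the draw of the game as $p\to\infty$. Positive constants $c,C$ depend only on the fixed parameters, and $f\asymp g$ means $cg\le f\le Cg$. Euclidean norms are written $|\cdot|$ for one player and $\|\cdot\|$ otherwise. The standard Gaussian measure, in any dimension, is $\gamma$.

The covariance of $U(s)$ has bounded norm, and $U(x)$ is an average of the vectors $U(s)$. A union bound over the $N^p$ profiles therefore shows that, with high probability,
$$\sup_x\|U(x)\|\le C_0\sqrt p,\qquad \max_{\mu,s}|\Pi^\mu(s)|\le C_0\sqrt p.\tag{4}$$
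Whenever we fix a game, we assume that it satisfies (4).

## III. Long-run behavior

### A. Effective process

Consider a single player who responds to pure noise:
$$(u_t)_{t\in\mathbb Z}\ \text{independent with law }\gamma\text{ on }\mathbb R^N,\qquad Q_t=\sum_{j\ge1}a^{j-1}u_{t-j},\qquad s_t=\arg\max_iQ_{t,i}.\tag{5}$$
Write $Y_t=(u_t,Q_t,s_t)$, and denote averages over this process by $\langle\cdot\rangle_*$.

A *$\delta$-trajectory* of the game is any sequence of attractions $Q(0),\dots,Q(T)$ and profiles $s(0),\dots,s(T-1)$, with $T\ge1/\delta$, such that
$$\|Q(0)\|^2+\sum_{t<T}\Big[\|Q(t+1)-aQ(t)-U(s(t))\|^2+\sum_\mu\big(\max_iQ^\mu_i(t)-Q^\mu_{s^\mu(t)}(t)\big)^2\Big]\le\delta^2pT.\tag{6}$$
The initial condition and the errors may be chosen with full knowledge of the game. Put $Y^\mu(t)=(U^\mu(s(t)),Q^\mu(t),s^\mu(t))$. For a bounded continuous function $\varphi$ of $k$ consecutive values, define the discrepancy
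$$\mathcal E_T=\frac1T\sum_{t=0}^{T-k}\Big|\frac1p\sum_\mu\varphi\big(Y^\mu(t),\dots,Y^\mu(t+k-1)\big)-\langle\varphi(Y_0,\dots,Y_{k-1})\rangle_*\Big|.$$

**Theorem 1.** *Let $-1\le\Gamma<0$. For every $\varphi$ and $\eta>0$ there is $\delta>0$ such that, with high probability, every $\delta$-trajectory, of every length, has $\mathcal E_T\le\eta$.*

**Corollary 2.** *Let $-1\le\Gamma<0$, and fix $\varphi$ and $\eta$. With high probability, $\limsup_{T\to\infty}\mathcal E_T\le\eta$ holds from every initial condition in each of the following cases:*

*(a) discounted fictitious play, with any tie-breaking;*

*(b) sampled EWA with $\beta\to\infty$, almost surely;*

*(c) the rule (1) with $\varepsilon\to0$ and $\varepsilon\beta/p\to\infty$, almost surely, where $s(t)$ is the profile of most attractive actions.*

*Proof.* We check (6) for large $T$. In (a) the sum vanishes. In (b), an action with shortfall $w$ has probability at most $e^{-\beta w}$. The squared shortfall therefore has conditional mean at most $C/\beta^2$ and bounded conditional variance. In (c), by (4),
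$$\|U(x)-U(s)\|^2\le Cp\min\Big(1,\sum_\nu(1-\max_ix_i^\nu)\Big).$$
Each summand has conditional mean at most $C/(\varepsilon\beta)$, because differences of attractions have conditional density at most $1/\varepsilon$. The bracket in (6) thus has conditional mean at most $Cp\,(\varepsilon^2+p/(\varepsilon\beta))$. The martingale law of large numbers completes (b) and (c). ∎

Thus there are no approximate fixed points and no approximate cycles of bounded period. In all but a vanishing fraction of rounds the average payoff is close to zero, and only a fraction $1/N$ of the players are playing a best reply to the current profile. For $N=2$, a fraction $\arccos(1-\alpha)/\pi$ of the players switch action in a typical round.

The hypothesis $\Gamma<0$ cannot be dropped. At $\Gamma=0$ a pure Nash equilibrium exists with probability tending to $1-1/e$ [9], and it is a fixed point of discounted fictitious play.

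### B. The chaotic window

Now fix any $\varepsilon>0$. The Jacobian of (1) is $J(t)=aI+K(x(t))$, where $K$ is the derivative of $U$ with respect to $Q$. The top Lyapunov exponent is
$$\lambda=\lim_{T\to\infty}\frac1T\log\|J(T)\cdots J(1)\|.$$
The chain $Q(t)$ has a positive continuous transition density and contracts outside a compact set. It therefore has a unique stationary law, which is ergodic and equivalent to Lebesgue measure. By the Furstenberg–Kesten theorem [21], $\lambda$ exists almost surely and equals the corresponding limit of stationary expectations. Since $Q(1)$ has a density, the value is the same for every $Q(0)$.

Let $M_N$ be the expected maximum of $N$ independent standard Gaussians, and set
$$\sigma_-^2=\frac{\varepsilon^2}{1-a^2},\qquad\sigma_+^2=\frac{1+\varepsilon^2}{1-a^2},\qquad b_-=\frac{\pi^2M_N}{16\,\sigma_-},\qquad b_+=\frac{M_N}{2\sigma_+|\log a|}.$$

**Theorem 3.** *Fix $\varepsilon>0$ and $\Gamma\ge-1$, and let $\beta=\beta(p)\ge1$. The following limits hold in probability.*

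*(i) Suppose $\beta\log p/p\to b\in[0,\infty)$. If $b<b_-$ then $\lambda\to\log a$. If $b>b_-$ then $\lambda/\log p\to1-b_-/b$.*

*(ii) If $\beta\log p/p\to\infty$ and $\beta/(p\log^2p)\to0$, then $\lambda\to+\infty$.*

*(iii) If $\beta/(p\log^2p)\to b\in(0,\infty]$, then $\lambda\to(1-b_+/b)\log a$.*

Perturbations are transmitted only by players who are close to indifference. Above the window such players are too rare. Below it they are so numerous that their mixing averages the payoffs away. The lower edge is set by the noise, whereas $b_+$ has a finite positive limit as $\varepsilon\to0$.

In the normalization (3) we have $\lambda\to\log a<0$. By Eq. (13) below, this remains true for the exponentially small noise $\varepsilon=N^{-p/4}$, to which Corollary 2(c) also applies. With no noise at all, we obtain the following statement for exponentially long times.

**Proposition 4.** *Let $\varepsilon=0$ and let $\beta$ be given by (3). Suppose that $Q(0)$ does not depend on the game, that $\|Q(0)\|=O(\sqrt p)$, and that each player's two largest attractions differ by at least $\beta^{-1/2}$. Then there is $c>0$ such that, with high probability, for all $t\le e^{cp}$, the trajectory is within $e^{-\sqrt\beta/4}$ of discounted fictitious play and $\|J(t)-aI\|\le e^{-\sqrt\beta/4}$.*

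The proof is in Appendix A4.

## IV. Entropy approach

We now prove Theorem 1. We do not follow a trajectory from its start. Instead we observe it near a random time and classify the stationary limits that can arise.

### A. An inequality for all sets of profiles

For distinct profiles $s_1,\dots,s_k$, their *empirical law* is the law of
$$(\mathbf s,\mathbf u)=\big((s_j^\mu)_{j\le k},\,(U^\mu(s_j))_{j\le k}\big)$$
for a uniformly chosen player $\mu$. Write $D(\mathbf u)$ for the relative entropy of the law of $\mathbf u$ with respect to $\gamma$, and $H(\mathbf s\mid\mathbf u)$ for conditional Shannon entropy.

**Lemma A.** *Let $-1\le\Gamma<0$ and $\kappa=|\Gamma|/4$. There are sets of games $\mathcal G_p$, of probability tending to one, with the following property. Along any sequence $p\to\infty$, choose games in $\mathcal G_p$ and $k$ distinct profiles in each. Then every weak limit of their empirical laws satisfies*
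$$D(\mathbf u)+\kappa\sum_j\langle u_{j,s_j}\rangle^2\le H(\mathbf s\mid\mathbf u).\tag{7}$$

The proof is in Appendix A1. Payoffs can look non-Gaussian only to the extent that there was freedom in selecting the profiles. In a competitive game, a nonzero average payoff carries an additional cost.

### B. Stationary limits

Suppose Theorem 1 fails. Then along some sequence $p\to\infty$ there are games in $\mathcal G_p$, numbers $\delta_p\to0$, and $\delta_p$-trajectories with $\mathcal E_T>\eta$.

Choose $\tau$ uniformly from $\{0,\dots,T-1\}$. Let $m$ be the empirical law, over the players, of $(Y^\mu(\tau+t))_{t\in\mathbb Z}$. Write $t\sim t'$ if $s(\tau+t)=s(\tau+t')$. Fill in times outside the trajectory with a fixed value; they do not affect the limit.

By (4), (6) and Young's convolution inequality,
$$\|Q(t)\|\le C_0\sqrt p/\alpha+r_t,\qquad\text{where}\quad\sum_tr_t^2\le\delta_p^2\,pT/\alpha^2.$$
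The random pairs $(m,\sim)$ are therefore tight in the product topology. Pass to a subsequential limit, again called $(m,\sim)$. Its law is shift-invariant, since $T\to\infty$. We write $\langle\cdot\rangle$ for averages under $m$.

By Skorokhod representation, almost every limit has the following properties.

1. The second moments of $u_t$ and $Q_t$ are at most $C$, the action $s_t$ maximizes $Q_t$, and $Q_{t+1}=aQ_t+u_t$. Hence $Q_t=\sum_{j\ge1}a^{j-1}u_{t-j}$.
2. If $t\sim t'$, then $(s_t,u_t)=(s_{t'},u_{t'})$ almost surely under $m$.
3. Inequality (7) holds for every finite set of pairwise inequivalent times.

Take one payoff vector from each equivalence class that meets $[0,n)$, and let $D_n$ be their joint relative entropy. It is nondecreasing in $n$. With $\theta=\langle u_{0,s_0}\rangle$, we have
$$D_n+\kappa\theta^2\le H(s_{[0,n)}\mid u_{[0,n)}).\tag{8}$$
We will show that $m$ is almost surely the law (5). This implies $\mathcal E_T\to0$, the desired contradiction.

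First, there are no ties. By (7), payoff vectors from finitely many different classes have a joint density. Fix $i\ne j$ and put $\Delta_t=Q_{t,i}-Q_{t,j}$. If $\Delta_t=\Delta_{t'}=0$ with $t<t'$, then
$$\sum_{t\le r<t'}a^{t'-1-r}(u_{r,i}-u_{r,j})=0.$$
This event is null, since every class involved has a positive coefficient. Hence $\sum_tm(\Delta_t=0)\le1$. By stationarity each term vanishes almost surely. In particular, $s_t$ is a function of the payoffs before time $t$.

Next, given $u_{[0,n)}$, the sign of $\Delta_t$ for $0\le t<n$ is decided by comparing $\Delta_0$ with a known threshold. On a set of $k$ times, each pair of actions therefore has at most $k+1$ sign patterns. Consequently,
$$\text{given }u_{[0,n)},\text{ the actions at any }k\text{ times in }[0,n)\text{ take at most }(k+1)^{N^2}\text{ values}.\tag{9}$$
With (8) this gives $D_n\le N^2\log(n+1)$.

### C. New profiles

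Call a time $t$ *new* if no earlier time is equivalent to it. Let $d_{t,k}$ be the mean relative entropy, with respect to $\gamma$, of the law of $u_t$ given $u_{[t-k,t)}$. The chain rule and convexity of relative entropy give
$$\sum_{k\le t<n,\ t\text{ new}}d_{t,k}\le D_n\le N^2\log(n+1).$$
Take expectations, divide by $n$ and let $n\to\infty$. By stationarity, almost surely $d_{t,k}=0$ for all new $t$ and all $k$. Thus at a new time, $u_t$ is standard Gaussian and independent of all earlier payoffs.

Those earlier payoffs determine $Q_t$ and every $s_r$ with $r\le t$. Conditionally on them, $s_{t+1}=\arg\max(aQ_t+u_t)$ takes each value with positive probability. It cannot equal any such $s_r$ almost surely. By property 2, the time $t+1$ is new as well.

The events "$t$ is new" thus increase with $t$. They also have equal probabilities. So, almost surely, either all times are new or none is. In the first case $m$ is the law (5).

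### D. Excluding recurrence

Suppose that no time is new. On this shift-invariant event, stationarity gives the same probability to the events "the next time equivalent to $0$ is $k$" and "the previous one is $-k$". Summing over $k$ shows that every class is almost surely unbounded above.

Fix $n_0\ge1$. Choose $n$ so large that every class meeting $[0,n_0)$ also meets $[n_0,n)$. The right side of (8) then equals $H(s_{[n_0,n)}\mid u_{[0,n)})$. We bound this uniformly in $n$.

The vector $\widetilde Q_t=Q_t-a^tQ_0$ is a function of $u_{[0,t)}$. Call $t\in[n_0,n)$ *doubtful of type 1* if two coordinates of $\widetilde Q_t$ differ by at most $2a^{t/2}$, and *doubtful of type 2* if $|Q_0|>a^{-t/2}$. At all other times in this interval, $s_t=\arg\max\widetilde Q_t$.

Let $k_i$ be the least $k\ge0$ such that no $t\ge n_0+k$ is doubtful of type $i$. Under $\gamma$, with one independent vector for each class, every coordinate difference of $\widetilde Q_t$ is Gaussian with variance at least $2$. This fact and Chebyshev's inequality give, for $k\ge1$,
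$$\gamma(k_1\ge k)\le Ca^{(n_0+k)/2},\qquad m(k_2\ge k)\le Ca^{n_0+k}.\tag{10}$$

Fix $\xi>0$ and define probability weights $w_0=e^{-\xi}$ and $w_k=(1-e^{-\xi})/(k(k+1))$ for $k\ge1$. Given the payoffs, we can specify $s_{[n_0,n)}$ by naming $k=\max(k_1,k_2)$ and then the first $k$ actions. Put
$$f(k)=-\log w_k+N^2\log(k+1)\ge0.$$
By (9) and Gibbs' inequality,
$$H(s_{[n_0,n)}\mid u_{[0,n)})\le\langle f(k_1)\rangle+\langle f(k_2)\rangle.$$
Since $k_1$ depends only on $u_{[0,n)}$, the variational inequality for relative entropy gives
$$\langle f(k_1)\rangle\le\tfrac12D_n+\tfrac12\log\int e^{2f(k_1)}\,d\gamma.$$
Now $f(0)=\xi$, and $e^{2f}$ grows only polynomially. Equations (8) and (10) therefore imply
$$\tfrac12D_n+\kappa\theta^2\le2\xi+o(1)\qquad(n_0\to\infty).$$
Let $n_0\to\infty$ and then $\xi\to0$. We obtain $\theta=0$, and $D_n=0$ for all $n$. Every class meets $[0,\infty)$, so the payoff vectors $u_E$ of the classes $E$ are independent standard Gaussians.

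Write $Q_0=\sum_Ec_Eu_E$, where $c_E=\sum_{j\ge1:\,-j\in E}a^{j-1}$. The class $E_0$ of time $0$ has $c_{E_0}>0$, because $0$ is not new. Gaussian regression of $u_0$ on $Q_0$ gives
$$\theta=\frac{c_{E_0}}{\sum_Ec_E^2}\,\big\langle\max_iQ_{0,i}\big\rangle>0.$$
This contradiction excludes recurrence and proves Theorem 1. ∎

## V. The Lyapunov exponent

We turn to Theorem 3. In this section $\mathsf P$ and $\mathsf E$ refer to the noise, with the game fixed and the chain stationary.

Write $Q(t)=R(t)+\varepsilon\zeta(t)$, so that $R(t)$ is determined by the past. By (4), $R(t)$ is a vector of norm $O(\sqrt p)$ plus a Gaussian vector of bounded covariance. Hence $\mathsf E\|R\|^2\le Cp$. For suitable $C_1$, moreover, $R$ lies in $\mathcal R=\{\|R\|\le C_1\sqrt p\}$ except with probability $e^{-p}$.

### A. Nearly indifferent players

Define
$$\ell_\nu=-\log|x^\nu|,\qquad\mathcal L=\sum_\nu\ell_\nu,\qquad A=e^{-\mathcal L}.$$
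If $G_\nu$ is the gap between the two largest attractions of player $\nu$, then $\ell_\nu\asymp e^{-\beta G_\nu}$.

A perturbation $v$ of $Q$ changes the strategies by $\dot x^\nu_i=\beta\sum_jx^\nu_ix^\nu_j(v^\nu_i-v^\nu_j)$. Suppressing $\nu$, we have $x_j\dot x_i-x_i\dot x_j=\beta x_ix_j(v_i-v_j)$. Let $*$ denote the leading action, and put $d(v^\nu)=\min_{i\ne j}|v^\nu_i-v^\nu_j|$. It follows that
$$|\dot x^\nu|\asymp\beta\max_ie^{-\beta(Q^\nu_*-Q^\nu_i)}|v^\nu_i-v^\nu_*|,\qquad c\beta\ell_\nu\,d(v^\nu)\le|\dot x^\nu|\le C\beta\ell_\nu|v^\nu|.\tag{11}$$

The tensor $\bigotimes_\nu x^\nu$ has norm $A$. Let $S$ be the norm of its derivative in the direction $\dot x$. Put $\hat x^\nu=x^\nu/|x^\nu|$, and decompose $\dot x^\nu/|x^\nu|=r_\nu\hat x^\nu+w_\nu$ with $w_\nu\perp x^\nu$. Then
$$S^2=A^2\Big[\big(\textstyle\sum_\nu r_\nu\big)^2+\sum_\nu|w_\nu|^2\Big].$$
The entries of $\dot x^\nu$ sum to zero, so $|r_\nu|\le\sqrt N|w_\nu|$. Hence
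$$cA\|\dot x\|\le S\le CA\sum_\nu|\dot x^\nu|.\tag{12}$$

Equations (4) and (11) give $\|K\|\le Cp\beta\mathcal L$. Also $Kv=0$ when every $v^\nu$ has equal entries. Therefore
$$\log a\le\lambda\le\log a+\sum_\nu\mathsf E\log(1+Cp\beta\ell_\nu)\le\log a+\frac{Cp\log^2(p\beta)}{\varepsilon\beta},\tag{13}$$
where $C$ does not depend on $\varepsilon$. This settles the case $\beta>p^2$. From now on $1\le\beta\le p^2$.

Given the past, the gaps are independent. If $R^\nu=r$, the density of $G_\nu$ at $g\ge0$ is
$$\sum_{i\ne j}\int\phi_\varepsilon(z+g-r_i)\,\phi_\varepsilon(z-r_j)\prod_{k\ne i,j}\Phi_\varepsilon(z-r_k)\,dz,$$
where $\phi_\varepsilon$ and $\Phi_\varepsilon$ are the density and distribution function of $\mathcal N(0,\varepsilon^2)$. This function is positive, bounded and Lipschitz in $(r,g)$. Call its value at $g=0$ $\varrho(r)$. Integration by parts gives
$$\int\varrho(wz)\,\gamma(dz)=\frac{M_N}{\sqrt{w^2+\varepsilon^2}}.\tag{14}$$

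In particular $\mathsf E[\ell_\nu\mid R]\le C/\beta$. If $R\in\mathcal R$, at least $3p/4$ players have $|R^\nu|\le2C_1$, and for them
$$\mathsf P[\beta G_\nu\le g\mid R]\ge cg/\beta\qquad(0\le g\le\beta).\tag{15}$$

We also need two asymptotic formulas as $\beta\to\infty$, both uniform in $R$. If $\log B/\log\beta\to1$, integration against the density gives
$$\mathsf E[\log(1+B\ell_\nu)\mid R]=\frac{\log^2\beta}{2\beta}\big(\varrho(R^\nu)+o(1)\big),\tag{16}$$
and the same formula holds for $\log^+(B\ell_\nu)$. Next put
$$h(g)=\log(1+e^{-g})-\tfrac12\log(1+e^{-2g}),\qquad\int_0^\infty h(g)\,dg=\frac{\pi^2}{16}.$$
The probability that three attractions lie within $g$ of each other is $O(g^2)$, so $\mathsf E[|\ell_\nu-h(\beta G_\nu)|\mid R]=O(\beta^{-2})$. For Lipschitz $F$ with $F(0)=0$, it follows that
$$\mathsf E[F(\ell_\nu)\mid R]=\frac1\beta\Big(\varrho(R^\nu)\int_0^\infty F(h(g))\,dg+o(1)\Big).\tag{17}$$

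### B. One round in a fixed game

The next lemma shows that, uniformly over the current state, one round of a fixed game behaves like one round of a freshly drawn game.

**Lemma B.** *Fix $\eta\in(0,1/4)$ and a Lipschitz function $\psi$ on $\mathbb R^N\times\mathbb R^N$. With high probability, the following holds for every $R\in\mathcal R$ and every $v$. Put $Q=R+\varepsilon\zeta$ and $y=K(x)v$. Except with $\zeta$-probability $p^{-20}$,*

*(a) $\max_\mu|y^\mu|\le S\log p$;*

*(b) $d(av^\mu+y^\mu)\ge S/\log p$ for all but at most $\eta p$ players;*

*(c) $\big|\frac1p\sum_\mu\big[\psi(Q^\mu,U^\mu(x))-\int\psi(Q^\mu,Az)\,\gamma(dz)\big]\big|\le\eta$.*

The proof is in Appendix A2. By a diagonal argument, we may discard games of vanishing probability so that the lemma holds eventually for each member of a given countable family of pairs $(\eta,\psi)$. We work along an arbitrary sequence of the remaining games. Limits along all such sequences are limits in probability.

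Define
$$\bar\varrho(t)=\frac1p\sum_\nu\varrho(R^\nu(t)),\qquad\sigma(t)^2=\sigma_-^2+\sum_{j\ge1}a^{2(j-1)}A(t-j)^2.$$
We claim that for every $\eta>0$,
$$\mathsf P\big[\,|\bar\varrho(t)-M_N/\sigma(t)|>\eta\,\big]=O(p^{-20}).\tag{18}$$

To see this, put $\psi_{j,w}(r)=\int\varrho(a^jr+wz)\,\gamma(dz)$. These functions are uniformly bounded and uniformly Lipschitz in $r$ and $w$. Apply Lemma B(c) to $R(t+1)=aQ(t)+U(x(t))$, and then Hoeffding's inequality to $\zeta(t)$. To any fixed accuracy, and except with probability $O(p^{-20})$, the player average of $\psi_{j,w}(R^\nu(t+1))$ equals that of $\psi_{j+1,w'}(R^\nu(t))$, where
$$w'^2=w^2+a^{2j}\big(A(t)^2+a^2\varepsilon^2\big).$$
A finite grid makes both estimates uniform over bounded $w$, so random values of $w$ are allowed. Now iterate $n$ times backwards, starting from $\psi_{0,0}=\varrho$. On $\mathcal R$, the remaining dependence on $R(t-n)$ is $O(a^n)$. Equation (14) gives (18) when $n$ is large.

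### C. Upper and lower bounds

Let $v'=av+y$ be the image of a perturbation after one round. Here $v$ is determined by the past.

By Lemma B(a), (11) and (12), the norm $\max_\mu|v^\mu|$ grows by at most a factor $a(1+C\beta\log p\;\mathcal Le^{-\mathcal L})$. In the exceptional rounds the factor is at most polynomial in $p$. Start from an independent, uniformly distributed unit vector. Its expected logarithmic growth differs from that of the matrix norm by an amount bounded in $T$. Hence
$$\lambda\le\log a+\mathsf E\log\big(1+C\beta\log p\;\mathcal Le^{-\mathcal L}\big)+o(1).\tag{19}$$

For the lower bound we measure $v$ by a quantile. Let $q(v)$ be the $(\lfloor\eta p\rfloor+1)$-th smallest of the numbers $d(v^\nu)$, so that $q(v)\le2\|v\|$. Start with $q(v)>0$. Call $\nu$ *good* if $d(v^\nu)\ge q(v)$, and set $X=S/q(v)$. By (11) and (12),
$$X\ge c\beta e^{-\mathcal L}\max_{\nu\text{ good}}\ell_\nu.\tag{20}$$

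Lemma B(a,b) gives $q(v')\ge\max\{aq(v)-2S\log p,\ S/\log p\}$. Use the first bound when $X\le(\log p)^{-2}$ and the second otherwise. This yields
$$\log\frac{q(v')}{aq(v)}\ge\log^+\frac X{\log p}-3\log\log p\cdot\mathbf 1\{(\log p)^{-2}<X<\log p\}-o(1).$$

The indicator has mean at most $C\omega$, where $\omega=\min(1,p\log p/\beta)$. Indeed, $\mathsf P[\mathcal L>1]\le Cp/\beta$. If $\mathcal L\le1$, then $S$ is within a factor $Cp$ of $\max_\nu|\dot x^\nu|$. By (11), the indicator then requires one of the numbers $\beta(Q^\nu_j-Q^\nu_i)$ to lie in an interval of length $C\log p$ determined by $v$. A union bound gives the claim.

It remains to control the exceptional rounds. Writing $\log^-z=\max(0,-\log z)$, we show in Appendix A3 that
$$\mathsf E\Big[\Big(\log^-\frac{q(v')}{q(v)}\Big)^2\,\Big|\,R,v\Big]^{1/2}\le Cp^4(1+\|R\|).\tag{21}$$
In particular, $q$ stays positive. By Cauchy–Schwarz, the exceptional rounds contribute $o(1)$ to the expected loss.

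They also contribute $o(1)$ to the mean of $\log^+$ of the right side of (20), which is $O(\log p)$. Summing over the rounds, we obtain
$$\lambda\ge\log a+\inf_t\mathsf E\log^+\Big(\frac{c\beta}{\log p}\,e^{-\mathcal L}\max_{\nu\text{ good}}\ell_\nu\Big)-C\omega\log\log p-o(1).\tag{22}$$
The set of good players depends on $t$, but it is determined by the past and has at least $(1-\eta)p$ members.

### D. The large-$p$ limit

*Proof of Theorem 3(i).* By (15), $\mathsf E[e^{-\mathcal L/2}\mid R]\le e^{-cp/\beta}$ on $\mathcal R$. If $b=0$, this is smaller than every power of $p$, and (13) and (19) give $\lambda\to\log a$.

If $b>0$, the same bound gives $\mathsf EA^2\le p^{-c}$. By (18), $\bar\varrho$ is then within any fixed distance of $M_N/\sigma_-$, except with polynomially small probability. Given $R$, the $\ell_\nu$ are independent and bounded. Equation (17) and Chernoff's inequality show that $\mathcal L/\log p$ is within any fixed distance of $b_-/b$, again except with polynomially small probability.

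The logarithm in (19) is always $O(\log p)$. Hence $\lambda\to\log a$ if $b<b_-$, while $\lambda\le(1-b_-/b+o(1))\log p$ if $b>b_-$. In the latter case, (15) shows that some good player has $\ell_\nu\ge c$ with probability tending to one. Equation (22) gives the matching lower bound.

*Proof of (ii).* On $\mathcal R$, at least $p/2$ good players satisfy (15). With conditional probability at least $c\omega$, one of them has $\ell_\nu\ge p^{-1/4}$. Condition on the first such player. The mean of $\mathcal L$ is then at most $C+Cp/\beta=o(\log p)$, so $e^{-\mathcal L}\ge p^{-1/4}$ with probability at least $1/2$.

The expectation in (22) is therefore at least $c\omega\log p$. This tends to infinity and dominates $\omega\log\log p$.

*Proof of (iii).* Now $\mathsf E\mathcal L\to0$. Thus $\sigma(t)\to\sigma_+$ in probability, and $\mathsf E\bar\varrho\to M_N/\sigma_+$. Use $\log(1+B\mathcal L)\le\sum_\nu\log(1+B\ell_\nu)$ in (19). Equation (16) gives
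$$\lambda\le\log a+\frac{M_N}{2b\sigma_+}+o(1).$$
With (13) this settles $b=\infty$.

For $b<\infty$, let $E_\nu$ be the event that all players other than $\nu$ have $\ell\le p^{-2}$. Given the past, it is independent of $\ell_\nu$ and has probability at least $1-Cp\log p/\beta=1-o(1)$. On $E_\nu$ we have $\mathcal L\le C$. With $B=c'\beta/\log p$ for a small constant $c'$, the logarithm in (22) is at least
$$\sum_{\nu\text{ good}}\mathbf 1_{E_\nu}\log^+(B\ell_\nu),$$
since at most one term is nonzero. By (16), this sum has mean at least $M_N/(2b\sigma_+)-C\eta-o(1)$. Finally $\omega\log\log p\to0$ and $\eta$ is arbitrary, so the two bounds match. ∎

## VI. Volatility clustering

When $\beta$ is of order $p$, only a few players mix appreciably in each round. Their fluctuating number modulates everyone's payoffs. Define the volatility by
$$V(t)=\sqrt{\frac\pi2}\;\frac1{Np}\sum_{\mu,i}|U^\mu_i(x(t))|.$$

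**Theorem 5.** *Fix $\varepsilon>0$ and $\Gamma\ge-1$, and let $\beta/p\to b\in(0,\infty)$. In probability over the game, the stationary finite-dimensional laws of $V(t)$ converge to those of the unique stationary Markov solution of*
$$\sigma_{t+1}^2=\varepsilon^2+a^2\sigma_t^2+V_t^2,\qquad V_t=\exp\Big[-\sum_kh\big(b\,\sigma_t\,g_{t,k}/M_N\big)\Big].\tag{23}$$
*Here the $(g_{t,k})_k$ are independent unit-rate Poisson processes on $(0,\infty)$. This solution has $\operatorname{Cov}(V_0,V_n)>0$ for every $n\ge1$.*

*Proof.* Lemma B(c) gives $V(t)-A(t)\to0$ in probability. By definition, $\sigma(t+1)^2=\varepsilon^2+a^2\sigma(t)^2+A(t)^2$. By conditional independence, (17) and (18), for $z\ge0$,
$$\mathsf E[e^{-z\mathcal L(t)}\mid\text{past}]-\exp\Big[-\frac{M_N}{b\,\sigma(t)}\int_0^\infty(1-e^{-zh(g)})\,dg\Big]\to0$$
in probability. The second term is the Laplace transform of the Poisson sum in (23). So every subsequential limit is a stationary Markov solution of (23).

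Since $h$ is strictly decreasing, $V_t$ and $\sigma_{t+1}$ are strictly increasing functions of $\sigma_t\in[\sigma_-,\sigma_+]$. With positive probability $V_t$ is close to $1$ on this whole interval, and with positive probability it is close to $0$. Some iterate of the random map can therefore send the whole interval to either side of its midpoint, each with positive probability. For independent, identically distributed, continuous monotone maps, this splitting condition implies uniqueness of the stationary law [22].

Finally, $\operatorname{Cov}(V_0,V_n)=\operatorname{Cov}(V_0,F(\sigma_1))$, where the conditional mean $F(\sigma_1)$ of $V_n$ is strictly increasing. Given $\sigma_0$, both variables are strictly increasing functions of the nondegenerate variable $V_0$. Their conditional covariance is therefore positive. Their conditional means both increase with $\sigma_0$, and so have nonnegative covariance. The sum of these two contributions is positive. ∎

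The first equation in (23) has the form of a GARCH(1,1) variance recursion [23]. Large payoffs spread the attractions, fewer players are then indifferent, and later payoffs are averaged less. For $\beta/p\to\infty$, by contrast, $A(t)\to1$ and this mechanism disappears.

## VII. Conclusions

In a typical competitive game with many players, discounted fictitious play has a single statistical law, whatever its initial condition and however long it runs. The same law governs sampled EWA at high intensity of choice. Each player behaves as if her payoffs were independent Gaussian noise.

This supports the proposal of Sanders, Galla and Farmer that non-equilibrium behavior is the norm with many players, and it identifies that behavior. It also separates irregularity from chaos. Under weak noise the Lyapunov exponent is positive only in a window around $\beta\asymp p$, which is also the scale on which volatility clusters.

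Several questions remain open. Theorem 1 is proved by compactness and gives no rate in $p$. Theorems 3 and 5 require observation noise. For the noise-free map at finite $\beta$ we have controlled mixing only for exponentially long times. Finally, our results take $p\to\infty$ at fixed $\alpha$ and $N$. They do not decide whether typical trajectories are chaotic when the continuous-time or many-action limit is taken first.

## Appendix

### A1. Proof of Lemma A

Fix distinct profiles $s_1,\dots,s_k$. Remove a set of exactly $k^2$ players, chosen to include the coordinates of disagreement of every pair of these profiles at Hamming distance at most two. There remain $n=p-k^2$ players.

For the remaining players, the entries of $U^\mu(s_j)$ with different $j$ are payoffs at different profiles. All entries are therefore independent, apart from the correlations within each vector $(\Pi^\mu(s_j))_\mu$. The covariance of that vector has eigenvalue
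$$\Lambda_1=1+\Gamma\,\frac{n-1}{p-1}\ge\frac1p$$
in the constant direction. Its other eigenvalues equal $\Lambda_2=1-\Gamma/(p-1)\in[1,2]$. If $\bar\theta_j$ is the average of its entries, its density with respect to $\mathcal N(0,\Lambda_2I)$ is
$$\sqrt{\Lambda_2/\Lambda_1}\,\exp\Big[-\frac{n\bar\theta_j^2}2\big(\Lambda_1^{-1}-\Lambda_2^{-1}\big)\Big]\le\sqrt{2p}\;e^{-\kappa n\bar\theta_j^2}$$
for large $p$.

Let $\psi$ be bounded and continuous, and put $Z_\psi=\sum_{\mathbf s}\int e^{\psi(\mathbf s,\mathbf u)}\gamma(d\mathbf u)$. Since $\Lambda_2\to1$,
$$\mathbb E\exp\Big[\sum_{\mu=1}^p\psi(\mathbf s^\mu,\mathbf u^\mu)+\kappa n\sum_j\bar\theta_j^2\Big]\le e^{o(p)}\prod_{\mu=1}^p\int e^{\psi(\mathbf s^\mu,\mathbf u)}\gamma(d\mathbf u),$$
uniformly in the profiles. Summed over all tuples of profiles, the right side is at most $e^{o(p)}Z_\psi^p$. By Markov's inequality, with high probability every tuple of distinct profiles satisfies
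$$\frac1p\sum_\mu\psi(\mathbf s^\mu,\mathbf u^\mu)+\kappa\,\frac np\sum_j\bar\theta_j^2\le\log Z_\psi+o(1).$$

By a diagonal argument, choose $\mathcal G_p$ on which (4) holds and this bound holds eventually for every $k$ and every $\psi$ in a countable dense set of compactly supported continuous functions. By (4), second moments are bounded and the removed players are negligible. Hence $\bar\theta_j\to\langle u_{j,s_j}\rangle$ along a weakly convergent sequence. The Donsker–Varadhan formula [24] gives
$$\sup_\psi\big[\langle\psi\rangle-\log Z_\psi\big]=D(\mathbf u)-H(\mathbf s\mid\mathbf u),$$
and (7) follows. ∎

### A2. Proof of Lemma B

We use Gaussian concentration [25]: a $\Lambda$-Lipschitz function of $\Pi$ deviates from its mean by more than $z$ with probability at most $2e^{-cz^2/\Lambda^2}$.

Statements (a) and (b) are unchanged by scaling $v$, or by adding a constant to the entries of any $v^\mu$. They are trivial if every $v^\mu$ has equal entries. So assume that $\|v\|=1$ and that each $v^\mu$ sums to zero. Then $S>0$.

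*Fixed strategies.* Fix $R,v,\zeta$ and draw the game. Then $y^\mu$ has law $\mathcal N(0,S_\mu^2I)$, where $S_\mu$ is defined like $S$ with player $\mu$ omitted. The product rule gives
$$\big|S-|x^\mu|S_\mu\big|\le\sqrt N\,A\,|\dot x^\mu|.$$
By (12), $S_\mu\le CS$ for all players, and $S_\mu\ge S/2$ for all but $C$ players. Similarly, $U^\mu(x)$ has law $\mathcal N(0,A^2e^{2\ell_\mu}I)$, and $\sum_\mu A(e^{\ell_\mu}-1)\le CA\mathcal L\le C$.

Let $\chi(z)=\min(1,(2-z)_+)$, and define
$$W_1=\frac{\max_\mu|y^\mu|}{S\log p},\qquad W_2=\frac1{\eta p}\sum_\mu\chi\Big(\frac{d(av^\mu+y^\mu)\log p}S\Big).$$
Let $W_3$ be the left side of (c) divided by $\eta$. Then $W=\min(1,(2\max_iW_i-1)_+)$ equals $1$ whenever (a), (b) or (c) fails.

Gaussian tails give $\mathbb P(W_1>1/2)\le e^{-c\log^2p}$. The variables $W_2$ and $W_3$ have mean $o(1)$ and are $C\log p/\sqrt p$-Lipschitz in $\Pi$. Hence $\mathbb EW\le p^{-22}$ for large $p$.

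*Averaging over the noise.* Put $\overline W=\mathsf E[W\,\mathbf 1\{\|\zeta\|\le p\}]$. We show that $\overline W$ has an exponentially small Lipschitz constant in $\Pi$.

Change $\Pi$ by a tensor $\Xi$. By (12), each entry of $U(x)$ and of $y/S$ changes by a combination, with bounded coefficients, of $O(p)$ numbers of the form
$$\Xi^\mu\cdot\Big(e_i\otimes e_j\otimes\bigotimes_{\iota\ne\mu,\nu}\hat x^\iota\Big).$$
Here the basis vectors $e_i,e_j$ occupy positions $\mu,\nu$. The strategies of different players are independent under $\zeta$. The mean square of such a number is therefore at most
$$\|\Xi\|^2\prod_{\iota\ne\mu,\nu}\big\|\mathsf E\,\hat x^\iota(\hat x^\iota)^{\mathsf T}\big\|_{\rm op}.$$
Every factor is at most $1$. If $|R^\iota|\le2C_1$, then each of the events $x^\iota_1\ge0.99$ and $x^\iota_2\ge0.99$ has probability at least $c$, because $\beta\ge1$. The corresponding factor is then at most $1-c'$. This applies to at least $3p/4-2$ players.

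The function $W$ is Lipschitz in $(U,y/S)$ with a constant polynomial in $p$. It follows that $\overline W$ is $e^{-cp}$-Lipschitz in $\Pi$, and so
$$\mathbb P(\overline W>2p^{-22})\le\exp(-e^{cp}).$$

*Uniformity.* For $R\in\mathcal R$, $\|\zeta\|\le p$ and $\beta\le p^2$, Eqs. (11) and (12) give $S\ge e^{-p^4}$. On (4), $\overline W$ is therefore $e^{p^5}$-Lipschitz in $(R,v)$. A net of mesh $e^{-p^6}$ has at most $e^{p^8}$ points. A union bound shows that, with high probability, $\overline W\le3p^{-22}$ for all $(R,v)$. Adding $\mathsf P(\|\zeta\|>p)$ proves the lemma. ∎

### A3. Proof of the bound (21)

Fix $\mu$ and $i\ne j$ with $v^\mu_i\ne v^\mu_j$. The difference $v'^\mu_i-v'^\mu_j$ is a polynomial in $x$, of degree at most two in each player's strategy. At pure profiles it equals $a(v^\mu_i-v^\mu_j)$.

For $k\ge2$ put $z^\nu_k=e^{\beta(Q^\nu_k-Q^\nu_1)}$, and let $Z_\nu=1+\sum_{k\ge2}z^\nu_k$. Then
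$$P(z)=(v'^\mu_i-v'^\mu_j)\prod_\nu Z_\nu^2$$
is a polynomial of degree at most two in each variable, with $P(0)=a(v^\mu_i-v^\mu_j)$. Given all the $Q^\nu_1$, the variables $\log z^\nu_k$ are independent Gaussians with standard deviation at least $\varepsilon$.

Move the variables from $0$ to their actual values, one at a time. Each step multiplies $P$ by at most two factors $1-z/\rho$, where the roots $\rho\in\mathbb C\setminus\{0\}$ depend only on earlier variables. We have $|1-z/\rho|\ge\big|1-z/|\rho|\big|$, and the function $w\mapsto\log^-|1-e^w|$ is square integrable on $\mathbb R$. Thus $\log^-|P(z)/P(0)|$ has $L^2$ norm at most $Cp$.

Also $\sum_\nu\log Z_\nu\le Cp+C\beta\sqrt p\,\|Q\|$. Finally, $q(v')/q(v)$ is at least the smallest of the ratios $|v'^\mu_i-v'^\mu_j|/|v^\mu_i-v^\mu_j|$. Summing over $\mu,i,j$ and using $\beta\le p^2$ gives (21). ∎

### A4. Proof of Proposition 4

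Run discounted fictitious play from $Q(0)$, revealing $U(s(t))$ at round $t$. Stop if a revealed value violates (4). Until then $\|Q(t)\|\le C\sqrt p$.

Suppose that $s(t)$ is at Hamming distance at least three from all earlier profiles. Then $U(s(t))$ is independent of what has been revealed. Condition also on the payoffs $\Pi^\mu(s(t))$. The other $N-1$ entries of each player remain independent standard Gaussians.

For at least half of the players the conditioned values are bounded by a constant, and each action then has probability at most $1-c$ of being chosen next. So $s(t+1)$ comes within distance two of an earlier profile with probability at most $(t+1)(Np)^2e^{-cp}$. Some gap falls below $\beta^{-1/2}$ with probability at most $pN^2\beta^{-1/2}$. For small $c'>0$, with high probability neither event occurs up to time $e^{c'p}$.

Now compare this trajectory with that of (1). While the two differ by at most $\beta^{-1/2}/4$, the latter has the same leading actions and gaps at least $\beta^{-1/2}/2$. Hence $\mathcal L\le Cp\,e^{-\sqrt\beta/2}$ and $\|U(x)-U(s)\|\le Cp^{3/2}e^{-\sqrt\beta/2}$. Earlier errors are multiplied by $a$ in each round, so by induction the difference stays below $e^{-\sqrt\beta/4}$. The bound $\|K\|\le Cp\beta\mathcal L$ gives the statement about the Jacobian. ∎

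## References

1. M. Opper and S. Diederich, Phys. Rev. Lett. **69**, 1616 (1992).
2. Y. Sato, E. Akiyama and J. D. Farmer, Proc. Natl. Acad. Sci. USA **99**, 4748 (2002).
3. T. Galla and J. D. Farmer, Proc. Natl. Acad. Sci. USA **110**, 1232 (2013).
4. C. Camerer and T.-H. Ho, Econometrica **67**, 827 (1999).
5. J. B. T. Sanders, T. Galla and J. D. Farmer, *The prevalence of chaotic dynamics in games with many players*, arXiv:1612.08111.
6. A. Hussain and F. Belardinelli, arXiv:2312.11943.
7. J. Garnier-Brun, M. Benzaquen and J.-P. Bouchaud, Phys. Rev. X **14**, 021039 (2024).
8. D. Chan and T. Galla, arXiv:2607.02422.
9. Y. Rinott and M. Scarsini, Games Econ. Behav. **33**, 274 (2000).
10. B. Amiet, A. Collevecchio, M. Scarsini and Z. Zhong, Math. Oper. Res. **46**, 1552 (2021).
11. T. Heinrich, Y. Jang, L. Mungo, M. Pangallo, A. Scott, B. Tarbush and S. Wiese, arXiv:2101.04222.
12. T. Johnston, M. Savery, A. Scott and B. Tarbush, arXiv:2601.05965.
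13. Y. K. Cheung and G. Piliouras, *Vortices instead of equilibria in minmax optimization*, Proc. COLT (2019).
14. G. P. Andrade, R. Frongillo and G. Piliouras, arXiv:2103.03405.
15. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).
16. O. Moynot and M. Samuelides, Probab. Theory Relat. Fields **123**, 41 (2002).
17. B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).
18. A. Politi, R. Livi, G.-L. Oppo and R. Kapral, Europhys. Lett. **22**, 571 (1993).
19. Á. Backhausz and B. Szegedy, Ann. Probab. **47**, 1677 (2019).
20. A. Blumenthal, J. Xue and L.-S. Young, Ann. of Math. **185**, 285 (2017).
21. H. Furstenberg and H. Kesten, Ann. Math. Statist. **31**, 457 (1960).
22. L. E. Dubins and D. A. Freedman, Ann. Math. Statist. **37**, 837 (1966).
23. T. Bollerslev, J. Econometrics **31**, 307 (1986).
24. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
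25. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
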